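# A short proof that the split closure of a rational polyhedron is a polyhedron

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cook, Kannan and Schrijver proved that the split closure of a rational polyhedron, for any choice of integer variables, is a polyhedron. We give a proof that uses only the Minkowski–Weyl theorem and the existence of monotone subsequences. Its main step compares two splits through their values on a fixed set of generators of the cone over the polyhedron. These values are integers, so the finiteness argument used by Averkov applies to them directly. No description of the cuts, or of the vertices they create, is needed. Polyhedra that contain lines or are not of full dimension require no separate treatment.

## 1. Introduction

Split cuts were introduced by Cook, Kannan and Schrijver [6] as a mixed integer counterpart of Chvátal's cutting planes. Their main theorem [6, Theorem 3] says that the infinitely many split cuts for a rational polyhedron $P$ together define a polyhedron. They prove it by induction on the dimension of $P$, with a compactness argument to bound the splits not accounted for by the facets.

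Several other proofs have since been found, and they fall into two groups. Those in the first group begin by determining the form of the cuts. Andersen, Cornuéjols and Li [1] reduce split cuts to intersection cuts from bases of the constraint system, and Vielma [10] obtains from this an explicit finite description of the closure. Dash, Günlük and Lodi [7] express split cuts as mixed integer rounding cuts and bound the multipliers that are needed. A textbook proof along these lines is in [5, Section 5.1].

Proofs in the second group determine the vertices that a split creates. This approach is due to Andersen, Louveaux and Weismantel [2]. It was greatly shortened by Averkov [3], whose proof is the closest to ours. He treats a larger class of disjunctions, but for splits alone his argument still has four steps:

(a) For $P$ without lines, describe the convex hull left by a split in terms of the edges of $P$.

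(b) Group the splits by the edges they keep, remove or shorten. Show that the reciprocals of the parameters at which edges are cut have a common denominator.

(c) Apply the Gordan–Dickson lemma to the resulting integral vectors.

(d) Reduce the general case to the case without lines by a change of lattice basis.

We keep Averkov's plan of showing that finitely many splits dominate all others. We also keep step (c), in the form of its usual proof by subsequences. Our contribution is to do without (a), (b) and (d). A split is an integral linear form on the cone over $P$, so its values on integral generators of that cone already form an integral vector. To deduce domination from these vectors, we write a point as a combination of the generators and sort the terms by which of the two forms is larger. This is Lemma 4 below.

Section 2 gives the definitions and statements, and Section 3 contains the complete proof. Section 4 works out an example. The only result of polyhedral theory that we use is the Minkowski–Weyl theorem [9, Corollary 7.1a], in its rational form: *a subset of $\mathbb R^d$ equals $\{u \mid Mu\le 0\}$ for some rational matrix $M$ if and only if it is the set of nonnegative combinations of finitely many rational vectors.*

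## 2. Split cuts

Let $P\subseteq\mathbb R^{m+n}$ be a polyhedron. We write its points as $z=(x,y)$, where $x\in\mathbb R^m$ holds the integer variables and $y\in\mathbb R^n$ the continuous ones. A *split* is a pair $f=(c,k)\in\mathbb Z^m\times\mathbb Z$. Put

$$P^f=\operatorname{conv}\{z\in P \mid cx\le k \ \text{ or }\ cx\ge k+1\}. \tag{1}$$

As in [6], a *split cut* is a linear inequality that, for some split, is valid for both $\{z\in P\mid cx\le k\}$ and $\{z\in P\mid cx\ge k+1\}$. Equivalently, it is valid for some $P^f$. The *split closure* $\hat P$ consists of the vectors satisfying all split cuts.

**Theorem 1** (Cook, Kannan and Schrijver [6]). *If $P$ is a rational polyhedron, then so is $\hat P$, for every choice of integer variables.*

We obtain this from the following stronger finiteness statement, which is the case of splits in Averkov's theorem.

**Theorem 2** (Averkov [3, Theorem 1.1]). *Let $P$ be a rational polyhedron and let $\mathscr S$ be any set of splits. There is a finite set $\mathscr F\subseteq\mathscr S$ such that for each $g\in\mathscr S$ some $f\in\mathscr F$ satisfies $P^f\subseteq P^g$.*

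Both theorems are proved in Section 3.

**Remarks.** (i) The proof in [6] shows that $\hat P$ is the intersection of finitely many of the sets $P^c=\operatorname{conv}\{z\in P\mid cx\in\mathbb Z\}$. Ours gives this too, because $P^c=\bigcap_k P^{(c,k)}$. For the nontrivial inclusion, observe that a point of $P^{(c,k)}$ with $k<cx<k+1$ lies on a segment in $P$ joining the two sides of the split. It therefore lies between a point of $P$ with $cx=k$ and one with $cx=k+1$.

(ii) Theorem 2 is known for wider classes of disjunctions, which we do not consider here. See Averkov [3] and Dash, Günlük and Morán [8].

## 3. Proofs of Theorems 1 and 2

Write $P=\{z\mid Az\le b\}$ with $A$ and $b$ rational, and let

$$C=\{(z,t)\in\mathbb R^{m+n+1}\mid Az\le tb,\ t\ge 0\}.$$

Denote the last coordinate of a vector $u$ by $t(u)$. We identify $z$ with $(z,1)$, so that $P=\{u\in C\mid t(u)=1\}$. By the Minkowski–Weyl theorem and scaling, $C$ is generated by a finite set $V$ of integral vectors.

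We regard a split $f=(c,k)$ as the linear form $f(x,y,t)=cx-kt$. Then $f(v)$ is an integer for each $v\in V$. The two sides of the split become the cones

$$L_f=\{u\in C\mid f(u)\le 0\},\qquad R_f=\{u\in C\mid f(u)\ge t(u)\}.$$

The first lemma is standard. It is a homogeneous form of Balas's description of a disjunctive hull [4], and the half-line argument in its proof also appears in [3].

**Lemma 3.** *For every split $f$, we have $P^f=\{u\in L_f+R_f\mid t(u)=1\}$, and this set is a rational polyhedron.*

**Proof.** Let $X=P\cap(L_f\cup R_f)$, so that $P^f=\operatorname{conv}X$. The right-hand side is convex and contains $X$, so it contains $P^f$.

Conversely, let $u=p+q$ with $p,q\in L_f\cup R_f$ and $t(u)=1$. If $t(p)$ and $t(q)$ are positive, then $u$ is a convex combination of the points $p/t(p)$ and $q/t(q)$ of $X$. Otherwise we may assume $t(q)=0$, and then $p\in X$. The half-line $\{p+\lambda q\mid\lambda\ge0\}$ lies in $P$, and along it $f$ is constant or tends to $\pm\infty$. Hence $p+\lambda q\in X$ for some $\lambda\ge1$, and $u$ lies between this point and $p$.

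Finally, by the Minkowski–Weyl theorem, $L_f$ and $R_f$ have finite sets of rational generators. So does their sum, which is therefore a rational polyhedral cone. □

The second lemma is the main step. It says that pushing generators further out on their own side of a split cannot make the split stronger.

**Lemma 4.** *Let $f$ and $g$ be splits such that, for every $v\in V$,*

$$g(v)<f(v)\ \Rightarrow\ f(v)\le 0,\qquad\quad g(v)>f(v)\ \Rightarrow\ f(v)\ge t(v). \tag{2}$$

*Then $P^f\subseteq P^g$.*

**Proof.** The cone $L_g+R_g$ is closed under addition. By Lemma 3, it therefore suffices to show that it contains each $u\in L_f\cup R_f$.

Write $u$ as a nonnegative combination of $V$. Let $u^-$, $u^0$ and $u^+$ be the sums of the terms with $g(v)<f(v)$, $g(v)=f(v)$ and $g(v)>f(v)$, respectively. These three vectors lie in $C$, and (2) gives

$$g(u^-)\le f(u^-)\le 0,\qquad g(u^+)\ge f(u^+)\ge t(u^+)\ge 0 .$$

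Thus $u^-\in L_g$ and $u^+\in R_g$, and it remains to attach $u^0$ to one of them. If $u\in L_f$, then

$$g(u^-+u^0)\le f(u^-+u^0)=f(u)-f(u^+)\le 0,$$

so $u^-+u^0\in L_g$. If $u\in R_f$, then

$$g(u^0+u^+)\ge f(u^0+u^+)=f(u)-f(u^-)\ge t(u)\ge t(u^0+u^+),$$

so $u^0+u^+\in R_g$. □

**Proof of Theorem 2.** If no finite $\mathscr F$ works, we can choose $f_1,f_2,\ldots\in\mathscr S$ successively so that

$$P^{f_i}\not\subseteq P^{f_j}\quad\text{whenever } i<j. \tag{3}$$

This property passes to subsequences. Every sequence of integers has a subsequence that is constant, decreases to $-\infty$, or increases to $+\infty$. Taking a subsequence for each $v\in V$ in turn, we may assume that each sequence $f_1(v),f_2(v),\ldots$ is of one of these three kinds.

After discarding finitely many initial splits, we have $f_1(v)\le0$ for the decreasing sequences and $f_1(v)\ge t(v)$ for the increasing ones. Now $f=f_1$ and $g=f_2$ satisfy (2). Lemma 4 gives $P^{f_1}\subseteq P^{f_2}$, contradicting (3). □

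**Proof of Theorem 1.** By Lemma 3, each $P^f$ is a rational polyhedron, and hence is the solution set of its valid inequalities. So $\hat P$ is the intersection of all the $P^f$. By Theorem 2, finitely many of them have the same intersection. □

**Remark.** Suppose $P$ is a translated simplicial cone whose apex is cut off by $f$. Then Lemma 4 amounts to the familiar comparison of two intersection cuts coefficient by coefficient, and comparisons of that kind underlie [7, 10]. We know of no earlier use of the sorting argument above, which applies directly to any $P$ and needs no formula for a cut.

## 4. An example

Lemma 4 can also be used to find the necessary splits by hand. Consider the tetrahedron $P$ of [6, Example 2], with integer variables $x_1,x_2$ and vertices

$$(0,0,0),\quad(2,0,0),\quad(0,2,0),\quad(\tfrac12,\tfrac12,\varepsilon),$$

where $0<\varepsilon<1$ is rational. The proof of Lemma 4 does not use the integrality of $V$, so we may take the generators

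$$(0,0,0,1),\quad(2,0,0,1),\quad(0,2,0,1),\quad(1,1,2\varepsilon,2).$$

On these, a split $g=(c,k)$ takes the values

$$(-k,\ \ 2c_1-k,\ \ 2c_2-k,\ \ c_1+c_2-2k). \tag{4}$$

Unless the last value is $1$, every vertex of $P$ satisfies the disjunction, and $P^g=P$. So suppose $c_1+c_2=2k+1$. The split $(-c,-k-1)$ gives the same disjunction, so we may assume $k\ge0$. By symmetry we may also assume $c_1\ge k+1$ and $c_2\le k$. The second value in (4) is then at least $k+2$.

*Case 1:* $2c_2-k\le0$. Condition (2) holds for $f=((1,0),0)$, whose values are $(0,2,0,1)$.

*Case 2:* $2c_2-k\ge1$. Since $c_2\le k$, we have $k\ge1$. Condition (2) holds for $f=((2,1),1)$, whose values are $(-1,3,1,1)$.

Consequently, for every such $\varepsilon$, the split closure of $P$ is the intersection of the sets $P^f$ for the four splits

$$((1,0),0),\quad((0,1),0),\quad((2,1),1),\quad((1,2),1).$$
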